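\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\score}{\mathrm{score}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Ex}{\mathbf{E}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\rs}{\texttt{Ranked-Sample}\xspace}
\newcommand{\rsmr}{\texttt{MapReduce-Ranked-Sample}\xspace}
\newcommand{\pt}{\texttt{Pivot-Tree}\xspace}
\newcommand{\tc}{\texttt{Tree-Cluster}\xspace}
\newcommand{\prune}{\texttt{Prune}\xspace}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{One Sample for Every Symmetric Norm:\\ Clustering with Outliers using MapReduce}
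\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ene, Im and Moseley showed that one sample, computed in a constant number of MapReduce rounds, serves both $k$-center and $k$-median. We show that a sample of comparable size can serve every monotone symmetric norm and every number $z$ of outliers at once, with no extra centers and no extra outliers. As in their work, the input is an explicit $n$-point metric with polynomially bounded distances. For constant $\delta>0$ and $k\le n^{1-\delta}$, our randomized algorithm finds $O(kn^\delta)$ points that contain a $2^{O(1/\delta)}$-approximate solution for each of these objectives. It uses a constant number of rounds and $O(k^2n^\delta)$ memory per machine. For samples of this size, the exponential dependence on $1/\delta$ is necessary.

We also give a randomized sequential algorithm for minimum-norm clustering with outliers. It achieves a constant ratio in time $n^{O(\log\log n)}$, and ratio $O(\log^\gamma n)$ in polynomial time for every constant $\gamma>0$. The best earlier bound we know of is $O(\log n)$. The main tool is a random weighted tree that preserves, in expectation and with constant stretch, the number of points that any set of centers covers at each radius. The same tree handles arbitrary monotone symmetric objectives, up to a constant scaling of the distances, in time $n^{O(\log n)}$. This time is optimal under the randomized Exponential Time Hypothesis.
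\end{abstract}

\section{Introduction}

A standard way to cluster a data set that is spread over many machines is to extract a small sample and to cluster the sample on one machine. Ene, Im and Moseley \cite{EIM} carried out this plan in a constant number of MapReduce rounds. Their sampling routine never looks at the objective function. Its guarantee \cite[Theorem~3.4]{EIM} is an injective map from badly represented points to proxy points, and their results for $k$-center and $k$-median both follow from this one map.

This raises the question of how many objectives a single sample can serve. An analyst rarely knows beforehand how to weigh large distances against small ones, or how much of the data is noise. It would be useful to read the data once and to make both choices afterwards. We determine how large a sample has to be for this purpose, and we show how to compute it and how to use it.

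\smallskip\noindent
\textbf{Problems:}
We are given a set $V$ of $n$ points, a metric $d$ and an integer $k$. A \emph{solution} is a nonempty set $S\subseteq V$ of at most $k$ centers, and $d_S=(d(x,S))_{x\in V}$ is its distance vector. A function on $\mathbb{R}^n_{\ge0}$ is \emph{monotone} if it is nondecreasing in each coordinate. It is \emph{symmetric} if it is invariant under permutations of the coordinates.

Let $f$ be a monotone symmetric norm and let $0\le z<n$. To compute $\cost_{f,z}(S)$, set the $z$ largest entries of $d_S$ to zero and apply $f$. These $z$ points are the \emph{outliers}, and the other $m=n-z$ points are the \emph{inliers}. We write $\opt_{f,z}$ for the least cost of a solution. The norms $\ell_\infty$, $\ell_1$ and $\ell_2$ give $k$-center, $k$-median and (the square root of) $k$-means. Further examples are $\mathrm{Top}_\ell$, the sum of the $\ell$ largest entries, and the \emph{ordered norms}, which are nonnegative combinations of the $\mathrm{Top}_\ell$ norms.

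A set $C\subseteq V$ is \emph{$\alpha$-universal} if, for every $f$ and every $z$, it contains a solution of cost at most $\alpha\,\opt_{f,z}$.

\smallskip\noindent
\textbf{Input Representation:}
Following \cite{EIM}, all pairwise distances are part of the input. Nonzero distances lie in $[1,\Delta]$, where $\Delta\le n^\kappa$ for a constant $\kappa\ge1$, and each distance fits in a word. Hidden constants may depend on $\kappa$. An objective is given by an evaluation oracle, which accepts a vector as a list of values with multiplicities. We write w.h.p.\ for ``with probability $1-O(1/n)$''.

\smallskip\noindent
\textbf{Contributions:}
Our first result builds a universal sample within the memory bound that \cite{EIM} obtained for $k$-center and $k$-median.

\begin{theorem}\label{thm:mr}
Let $0<\delta<1$ be a constant and let $k\le n^{1-\delta}$. There is a randomized MapReduce algorithm that w.h.p.\ computes a $2^{O(1/\delta)}$-universal set of $O(kn^\delta)$ points. It uses $O(1/\delta^2)$ rounds, $\tilde O(n^2)$ total memory, and $O(k^2n^\delta)$ memory and polynomial time on each machine.

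The algorithm leaves a summary on one machine. Given any $f$ and $z$ afterwards, that machine finds a $2^{O(1/\delta)}$-approximate solution w.h.p., within the same memory and in quasi-polynomial time.
\end{theorem}

The last step calls for a new sequential algorithm. We know of no earlier constant approximation for general norms with outliers whose running time is subexponential in $k$.

\begin{theorem}\label{thm:seq}
There are randomized sequential algorithms with the following guarantees, w.h.p.\ and for every $k$.
\begin{enumerate}
\item[(a)] For any monotone symmetric norm $f$ and any $z$, a $270$-approximation of $\opt_{f,z}$ is found in time $n^{O(\log\log n)}$. For any constant $\gamma>0$, an $O(\log^\gamma n)$-approximation is found in polynomial time.
\item[(b)] For any monotone symmetric function $\phi$, a solution $S$ with $\phi(d_S/30)\le\phi(d_{S^*})$ for all solutions $S^*$ is found in time $n^{O(\log n)}$.
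\end{enumerate}
\end{theorem}

The sample size in Theorem~\ref{thm:mr} and the running time in Theorem~\ref{thm:seq}(b) are optimal up to the constants in the exponents.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge2$ be a constant.
\begin{enumerate}
\item[(a)] For every $k$ there are instances, with $n/k$ arbitrarily large, in which every $\alpha$-universal set has at least $k\,(n/k)^{\Omega(1/\log\alpha)}$ points.
\item[(b)] Under the randomized Exponential Time Hypothesis, no algorithm with running time $n^{o(\log n)}$ achieves the guarantee of Theorem~\ref{thm:seq}(b), even with $\alpha$ in place of $30$.
\end{enumerate}
\end{theorem}

We do not obtain a constant ratio in polynomial time for general norms with outliers, and Theorem~\ref{thm:lower}(b) does not rule one out.

\smallskip\noindent
\textbf{Adapting Existing Algorithms:}
Without outliers, $O(k\log n)$ centers can be good for all norms at once \cite{KK}. With an exact number of outliers, uniform sampling fails. If $k=1$ and $z=n-2$, for example, the task is to find an approximately closest pair, and this requires reading $\Omega(n^2)$ distances (see \cite{GR}). Coresets that preserve the cost of every solution need $\Omega(z)$ points \cite{HJLW}. Our sample preserves less. For each solution it contains a substitute, possibly located elsewhere, that covers at least as many points at comparable distances.

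A natural approach to the sequential problem is to embed the metric into a tree and use dynamic programming. Tree embeddings lose a factor $\Theta(\log n)$ \cite{Bartal,FRT}, and this loss has been cited as the barrier for tree-based parallel clustering \cite{CJJLW}. A symmetric objective, however, depends only on \emph{how many} points are covered at each radius. We show that a random tree preserves these numbers with constant stretch (Theorem~\ref{thm:tree}). At each scale, every point is counted at a nearby proxy that lies deep inside a cell of the tree. In place of the injection of \cite{EIM}, each point serves as a proxy exactly once in expectation.

\smallskip\noindent
\textbf{Related Work:}
Clustering with outliers was introduced by Charikar et al.\ \cite{CKMN}, who gave a $3$-approximation for $k$-center. Polynomial-time constant approximations with exact $k$ and $z$ are known for $k$-median \cite{Chen,KLS}, $k$-means \cite{KLS} and ordered norms \cite{DZ}. Every symmetric norm is within a factor $O(\log n)$ of an ordered norm \cite{PRS}, which gives the $O(\log n)$ bound quoted in the abstract. Without outliers, Chakrabarty and Swamy \cite{CS} gave a polynomial-time constant approximation for every monotone symmetric norm. Pulyassary and Swamy \cite{PS} studied adaptive sampling for a single given norm.

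The distributed algorithms for outliers that we know of treat one objective at a time. They either use memory that grows with $z$ \cite{MKCWM,GLZ,CPP} or discard more than $z$ points \cite{GR}. For Euclidean $k$-median and $k$-means without outliers, Czumaj et al.\ \cite{CJJLW} obtained a constant ratio in constant rounds with memory independent of $k$.

We use several earlier ideas. Repeated sampling and discarding comes from \cite{Thorup,EIM}, and our analysis of it follows the sample-and-prune argument of Kumar et al.\ \cite{KMVV}. Choosing separated balls in order of their weight goes back to \cite{CKMN}. The counting of rounded monotone sequences is used in \cite{CS}, and histograms of distances to a sample are used in \cite{GR}. Our proxies are produced by the pivot procedure of Ailon, Charikar and Newman \cite{ACN}. The instance behind Theorem~\ref{thm:lower}(a) is in the spirit of the portfolio lower bounds of Gupta, Moondra and Singh \cite{GMS}.

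\subsection{MapReduce Overview}\label{sec:mr}

We use the model of Karloff, Suri and Vassilvitskii \cite{KSV}. The input is distributed over machines with $s$ words of memory each. In a round, each machine computes on its own data and then sends and receives $O(s)$ words. Sorting and prefix sums on $N$ items take $O(\log_sN)$ rounds and $\tilde O(N)$ total memory w.h.p.\ \cite{GSZ}. Consequently, so do batches of table lookups, and sums or minima over groups of items.

The class $\mathcal{MRC}^0$ of \cite{KSV} also requires polynomial time on each machine. Our construction of the summary meets this requirement. The final clustering step does not.

\section{Algorithms}

We first describe the sample, sequentially and then in MapReduce. We then describe the algorithm that selects the centers. Each algorithm has an integer parameter $\beta$ and works with the radii
\[
r_j=\beta^j/16,\qquad 0\le j\le L:=\lceil\log_\beta(16\Delta)\rceil .
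\]
We call $j$ a \emph{level}. Note that $r_L\ge\Delta$. Let $B(x,r)$ be the set of points of $V$ within distance $r$ of $x$.

\subsection{Sampling Sequentially}

Let $\beta\ge11$. We record the size of a cluster exactly and its shape only roughly. Let $E=\{0,1,\beta,\beta^2,\dots,\beta^{\lceil\log_\beta n\rceil}\}$. A \emph{type of level $j$} is a sequence $\tau=(e_0,\dots,e_j)$ of elements of $E$ with $e_0\ge\dots\ge e_j=0$. It describes a cluster in which at most $e_i$ points are farther than $r_i$ from the center. The largest cluster of this type around $x$ has size
\[
\score_\tau(x)=\min_{0\le i\le j}\big(|B(x,r_i)|+e_i\big).
\]
There are at most $2^{\ell+|E|-1}$ nonincreasing sequences of length $\ell$ over $E$. Hence the number of types is at most
\begin{equation}\label{eq:types}
2^{L+|E|+1}=O\big(n^{(\kappa+1)/\log_2\beta}\big).
\end{equation}

A set $C\subseteq V$ is \emph{representative} if, for every $x\in V$, every level $j$ and every type $\tau$ of level $j$, at least one of the following holds.
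\begin{description}
\item[(near)] Some $c\in C$ has $d(x,c)\le8r_j$ and $\score_\tau(c)\ge\score_\tau(x)$.
\item[(far)] There are $2k$ points of $C$, pairwise more than $4r_j$ apart, whose scores for $\tau$ are all at least $\score_\tau(x)$.
\end{description}
We will show that every representative set is $10\beta^2$-universal.

The sequential algorithm \rs treats each type $\tau$ separately. Let $j$ be the level of $\tau$. The algorithm scans $V$ by decreasing score, keeps a point if it is more than $4r_j$ from all points already kept for $\tau$, and stops once it has kept $2k$ points. Every scanned point satisfies (near), and every other point satisfies (far). So the kept points of all types form a representative set.

\subsection{MapReduce Algorithms}

In MapReduce we scan a random sample in place of $V$. We do not know how far the scan will have to go, so we sample in a way that is dense enough in every prefix of the order.

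\begin{algorithm}[h!]\caption{$\rsmr(V,d,k,\eps)$:}
\begin{algorithmic}[1]
\STATE Set $\beta\leftarrow\lceil2^{(\kappa+1)/\eps}\rceil$ and $M\leftarrow(2k+4)n^\eps\ln n$. Compute $|B(x,r_i)|$ for all $x$ and $i$.
\FOR{every level $j$ and every type $\tau$ of level $j$, in parallel}
\STATE Order $V$ by decreasing $\score_\tau$, breaking ties arbitrarily. Set $R\leftarrow V$.
\FOR{$\lfloor1/\eps\rfloor+1$ iterations}
\STATE For each $p$, sample the $p$-th point of $R$ independently with probability $\min(1,M/p)$.
\STATE Send the sample and its pairwise distances to one machine.
\STATE Scan the sample in order. Keep a point if it is more than $4r_j$ from all points kept in this iteration. Stop once $2k$ points are kept.
\STATE Remove from $R$ every point within distance $4r_j$ of a kept point.
\ENDFOR
\STATE For every kept point $c$, put $c$ and the first point of $B(c,4r_j)$ in the order into $C_\tau$.
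\ENDFOR
\STATE Output $C=\bigcup_\tau C_\tau$.
\end{algorithmic}
\end{algorithm}

The next proposition is proved in Section~\ref{sec:rs}.

\begin{proposition}\label{prop:rep}
For constant $0<\eps\le1/3$, the output of \rsmr is representative w.h.p.
\end{proposition}

To evaluate solutions, we also store some counts. For $x\in V$, let $c(x)$ be a nearest point of $C$. Let $t(x)$ be the least element of $\{0,1,2,4,\dots\}$ that is at least $d(x,C)$. The \emph{summary} consists of $C$, the distances within $C$, and the number of points $x$ with each value of the pair $(c(x),t(x))$.

\begin{proposition}\label{prop:resources}
Let $\eps=\delta/3$ and $k\le n^{1-\delta}$. Then $|C|=O(kn^\eps/\eps)$. W.h.p.\ the summary is computed in $O(1/\delta^2)$ rounds, with $O(k^2n^\delta)$ memory per machine and $\tilde O(n^2)$ memory in total.
\end{proposition}

\begin{proof}
By \eqref{eq:types} there are $O(n^\eps)$ types, and each contributes $O(k/\eps)$ points. A sample has expected size at most $M(1+\ln n)$. By the Chernoff bound, all samples have size $O(kn^\eps\log^2n)$ w.h.p. So the distances within a sample fit in $O(k^2n^\delta)$ words, and so does the summary.

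The remaining work consists of $O(1)$ operations from Section~\ref{sec:mr} per iteration, and $O(1)$ such operations before and after the loops. Each takes $O(1/\delta)$ rounds. Besides the input, they handle $\tilde O(nk+k^2n^{2\eps})$ items per type, which is $\tilde O(n^2)$ items over all types.
\end{proof}

\subsection{Clustering on a Single Machine}\label{sec:single}

In this part $\beta\ge5$. To apply the algorithms to the summary, we allow a slightly more general input. The points of $V$ may coincide, and the centers must come from a given set $P$ of at most $n$ points of the same metric space. The following subroutine builds a weighted family of subsets of $P$, called \emph{cells}.

\begin{algorithm}[h!]\caption{$\pt(V,P,d,\beta)$:}
\begin{algorithmic}[1]
\FOR{$j=0$ to $L$, with independent random choices}
\STATE Set $R\leftarrow V$, and set $w_j(x)\leftarrow0$ for all $x\in V$.
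\WHILE{$R\ne\emptyset$}
\STATE Choose a \emph{pivot} $p\in R$ uniformly at random.
\STATE Set $\pi_j(x)\leftarrow p$ for all $x\in R\cap B(p,4r_j)$. Let $w_j(p)$ be the number of these points, and remove them from $R$.
\STATE Let the cell $Q_j(p)$ be the union of $\{s\in P:d(p,s)\le r_j\}$ and all cells of lower levels that meet this set.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $\pi_j(x)$ the \emph{proxy} of $x$ at level $j$. For $S\subseteq P$, define the \emph{count} of $S$ at level $j$ by
\[
T_j(S)=\sum_{p:\;Q_j(p)\cap S\ne\emptyset}w_j(p),
\]
where $p$ ranges over the pivots of level $j$.

We will show that the cells form a laminar family and that cells of the same level are disjoint. Add $P$ and the singletons to the nonempty cells, take the inclusion tree, and replace each branching by a balanced binary tree. The result is a binary tree with leaf set $P$ and height at most $H=(L+2)\lceil\log_2n\rceil$. We identify a node $v$ with the set of leaves below it, so every nonempty cell is a node. For $A\subseteq v$, let $T^v_j(A)$ be the part of $T_j(A)$ that comes from cells contained in $v$.

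The algorithm \tc is a dynamic program on this tree. Its tables are kept small by the subroutine \prune, which uses the grid
\[
G=\{0\}\cup\{(1+\eta)^a:a=0,1,\dots,\lceil\log_{1+\eta}n\rceil\},\qquad\eta=1/H .
\]

\begin{algorithm}[h!]\caption{$\tc(V,P,d,k,f,z,\beta)$:}
\begin{algorithmic}[1]
\FOR{$2^L(n+1)^2\lceil\ln n\rceil$ independent trials}
\STATE Run \pt and build the binary tree.
\STATE For each leaf $v$, set $\cA_v(0)\leftarrow\{\emptyset\}$ and $\cA_v(1)\leftarrow\{v\}$. Its other tables are empty.
\FOR{each internal node $v$ from the bottom up, with children $v'$ and $v''$, and each $0\le t\le k$}
\STATE $\cB_v(t)\leftarrow\{A'\cup A'':A'\in\cA_{v'}(t'),\ A''\in\cA_{v''}(t-t'),\ 0\le t'\le t\}$.
\STATE $\cA_v(t)\leftarrow\prune(v,\cB_v(t))$.
\ENDFOR
\ENDFOR
\STATE Among the nonempty sets in the root tables of all trials, return one of least $\cost_{f,z}$.
\end{algorithmic}
\end{algorithm}

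\begin{algorithm}[h!]\caption{$\prune(v,\cB)$:}
\begin{algorithmic}[1]
\STATE If $\cB$ is empty, return it. Otherwise set $\cB^0\leftarrow\cB$.
\FOR{every level $j$ and every $(g_0,\dots,g_{j-1})\in G^j$}
\STATE For $i=0,\dots,j-1$, set $\cB^{i+1}\leftarrow\{A\in\cB^i:T_i^v(A)\ge\max_{A'\in\cB^i}T^v_i(A')-g_i\}$.
\STATE Keep one set of $\cB^j$ that maximizes $T^v_j$.
\ENDFOR
\STATE Return the kept sets.
\end{algorithmic}
\end{algorithm}

We have $|G|=O(\log^3n)$, and a table $\cA_v(t)$ holds at most $|G|^{L+1}$ sets. Hence \tc runs in time
\begin{equation}\label{eq:time}
n^{O(1)}(\log n)^{O(L)}=n^{O(1+\log\log n/\log\beta)}.
\end{equation}

\section{Analysis}

Fix $z$, and recall that $m=n-z$. For a solution $S$, let
\[
N_S(r)=|\{x\in V:d(x,S)\le r\}|\qquad\text{and}\qquad u_S(r)=\max(0,\,m-N_S(r)).
\]
Thus $u_S(r)$ is the number of inliers of $S$ at distance more than $r$. Norms enter the analysis only through the following lemma.

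\begin{lemma}\label{lem:profile}
Let $1\le a<16$ and let $\lambda$ be a positive integer. Suppose that $u_S(ar_j)\le\lambda\,u_{S^*}(r_j)$ for every level $j$. Let $y_1\ge y_2\ge\cdots$ and $y^*_1\ge y^*_2\ge\cdots$ be the inlier distances of $S$ and $S^*$, padded with zeros. Then $y_{\lambda(i-1)+1}\le a\beta y^*_i$ for all $i$. Moreover, $\cost_{f,z}(S)\le a\beta\lambda\,\cost_{f,z}(S^*)$ for every monotone symmetric norm $f$.
\end{lemma}

\begin{proof}
Let $j$ be the least level with $r_j\ge y^*_i$. Then $u_{S^*}(r_j)\le i-1$, and so $y_{\lambda(i-1)+1}\le ar_j$. If $y_i^*=0$, then $j=0$ and $ar_0<1$, so $y_{\lambda(i-1)+1}=0$. Otherwise $y^*_i\ge1>r_0$, and so $r_j<\beta y^*_i$. This proves the first claim.

Now split $y$ into $\lambda$ vectors according to the index modulo $\lambda$. After a permutation, each of them is coordinatewise at most $a\beta y^*$. The second claim follows from the triangle inequality.
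\end{proof}

\subsection{Subroutine: Ranked-Sample}\label{sec:rs}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Fix a type $\tau$ of level $j$, a point $x$ and an iteration, and condition on the set $R$ at the start of the iteration. Let $R_x$ be the set of points of $R$ that come no later than $x$ in the order. Each of them is sampled with probability at least $\min(1,M/|R_x|)$.

Call a set $Z\subseteq V$ with $|Z|<2k$ \emph{bad} if more than $|R_x|/n^\eps$ points of $R_x$ are farther than $4r_j$ from $Z$ and none of these points is sampled. A given $Z$ is bad with probability at most $e^{-M/n^\eps}=n^{-2k-4}$. There are at most $n^{2k}$ sets $Z$, $n$ points $x$, $O(n)$ types and $O(1)$ iterations. So w.h.p.\ no set is ever bad, and we assume this from now on.

Suppose that, in some iteration, $2k$ points are kept that come no later than $x$. Then (far) holds. Otherwise, consider any iteration and let $Z$ be the set of its kept points that come no later than $x$. Since $|Z|<2k$, the scan reaches every sampled point of $R_x$, so all of these points are within $4r_j$ of $Z$. Since $Z$ is not bad, the iteration shrinks $R_x$ by a factor of at least $n^\eps$.

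After $\lfloor1/\eps\rfloor+1$ iterations $R_x$ is empty, and hence $x\in B(c,4r_j)$ for some kept point $c$. The first point of this ball belongs to $C$. It is within $8r_j$ of $x$, and its score is at least that of $x$. So (near) holds.
\end{proof}

We now show that a representative set contains a substitute for every solution. The danger in replacing each center by a point of higher score is that two replacements may count the same points. We avoid this by making the replacements from small radii to large ones. Once a chosen center is close to $s$, it covers the cluster of $s$ at all larger radii. The replacement of $s$ is then needed only at smaller radii, where (far) gives us enough choices.

\begin{theorem}\label{thm:exchange}
Let $\beta\ge11$ and let $C$ be representative. For every $z$ and every solution $S^*$, there is a solution $S\subseteq C$ with $u_S(10r_i)\le\beta\,u_{S^*}(r_i)$ at every level $i$. In particular, $C$ is $10\beta^2$-universal.
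\end{theorem}

\begin{proof}
Assign each inlier of $S^*$ to a nearest center. For $s\in S^*$, let $X_s$ be the resulting cluster, and let $m_s=|X_s|$ and $p^i_s=|X_s\cap B(s,r_i)|$. Then $\sum_sm_s=m$ and $\sum_s(m_s-p^i_s)=u_{S^*}(r_i)$.

For a level $h$, let $\tau_h(s)$ be the type of level $h$ in which $e_i$ is the least element of $E$ that is at least $p^h_s-p^i_s$. Then $e_i\le\beta(p^h_s-p^i_s)$, and $s$ has score at least $p_s^h$ for this type. So if the score of $c$ for $\tau_h(s)$ is at least that of $s$, then
\begin{equation}\label{eq:ball}
m_s-|B(c,r_i)|\;\le\;m_s-p^h_s+e_i\;\le\;\beta(m_s-p^i_s)\qquad\text{for all }i\le h.
\end{equation}

Starting from $S=\emptyset$, we add at most one point $c_s$ for each $s\in S^*$, in two phases.

\smallskip\noindent\emph{Phase 1.}
Initially all centers of $S^*$ are alive. For $j=0,\dots,L$, go through the alive centers $s$ one at a time and apply the first rule that fits.
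\begin{enumerate}
\item If $d(s,S)\le9r_j$, then $s$ is \emph{stopped}.
\item If (near) holds for $s$ and $\tau_j(s)$, add the point $c_s$ that it provides to $S$. Then $s$ is \emph{replaced}.
\item Otherwise $s$ stays alive. In this case (far) holds for $s$ and $\tau_j(s)$.
\end{enumerate}
Since $r_L\ge\Delta$, (far) is impossible at level $L$. So every $s$ is stopped or replaced at some level $j(s)$. We record two facts.
\begin{enumerate}
\item[(i)] At the end of level $j(s)$, some point of $S$ is within $9r_{j(s)}$ of $s$.
\item[(ii)] If $s$ is replaced, then $c_s$ is more than $9r_{j(s)}-8r_{j(s)}=r_{j(s)}$ from every point added to $S$ before it.
\end{enumerate}

\noindent\emph{Phase 2.}
Go through the stopped centers $s$ with $j(s)\ge1$ in any order, and let $h=j(s)-1$. Since $s$ stayed alive at level $h$, (far) provides $2k$ points for $\tau_h(s)$ that are pairwise more than $4r_h$ apart. The current set $S\cup S^*$ has fewer than $2k$ points, and each of them is within $2r_h$ of at most one of the provided points. So some provided point $c_s$ is more than $2r_h$ from $S\cup S^*$. Add it to $S$.

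\smallskip\noindent\emph{Counting.}
Fix a level $i$. Call $s$ \emph{low} if $j(s)\le i$ and \emph{high} otherwise. Define
\[
Y_s=X_s\cap B(s,r_i)\quad\text{if $s$ is low},\qquad\qquad Y_s=B(c_s,r_i)\quad\text{if $s$ is high}.
\]
By (i), each low set lies within $10r_i$ of a point that was added to $S$ by the end of level $i$. So all of the sets $Y_s$ lie within $10r_i$ of $S$.

We claim that the sets $Y_s$ are pairwise disjoint. Low sets are disjoint from each other because the clusters are. It remains to show that a high set $Y_s$ avoids the low sets and the high sets whose centers were added before $c_s$. If $s$ is stopped, this holds because $c_s$ is more than $2r_{j(s)-1}\ge2r_i$ from $S^*$ and from all earlier points of $S$. If $s$ is replaced, all of these sets lie within $10r_i$ of earlier points of $S$. By (ii), $c_s$ is more than $r_{j(s)}\ge11r_i$ from those points. This proves the claim.

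Finally, $m_s-|Y_s|\le\beta(m_s-p^i_s)$ for every $s$. This is immediate if $s$ is low. If $s$ is high, it is \eqref{eq:ball} with $h=j(s)$ or $h=j(s)-1$. Summing over $s$ gives $m-N_S(10r_i)\le\beta\,u_{S^*}(r_i)$. Universality follows from Lemma~\ref{lem:profile}.
\end{proof}

\subsection{Subroutine: Pivot-Tree}

We turn to the setting of Section~\ref{sec:single}. The next lemma says that the proxy map favors no point.

\begin{lemma}\label{lem:proxy}
For every level $j$ and every $p\in V$, we have $\Ex[w_j(p)]=1$.
\end{lemma}

\begin{proof}
We claim that $\Pr[\pi_j(x)=p]=\Pr[\pi_j(p)=x]$ for all $x\in V$. Both sides are zero if $d(x,p)>4r_j$. Otherwise, $\pi_j(x)=p$ exactly when there is a step at which both $x$ and $p$ are in $R$ and $p$ is chosen. There is at most one such step. Given that both points are in $R$ at a step, they are equally likely to be chosen. Summing over the steps proves the claim. Therefore
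\[
\Ex[w_j(p)]=\sum_{x\in V}\Pr[\pi_j(x)=p]=\sum_{x\in V}\Pr[\pi_j(p)=x]=1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tree}
The cells built by \pt form a laminar family, and cells of the same level are disjoint. For every $S\subseteq P$ and every level $j$,
\[
T_j(S)\le N_S(6r_j)\quad\text{always},\qquad\text{and}\qquad\Ex[T_j(S)]\ge N_S(r_j).
\]
\end{theorem}

\begin{proof}
We show by induction on $j$ that $Q_j(p)$ lies within $2r_j$ of $p$ and that the cells of levels up to $j$ are laminar. A cell of a lower level has diameter at most $4r_{j-1}\le r_j$, which gives the first statement. Pivots of level $j$ are more than $4r_j$ apart, so their cells are disjoint.

Let $D=\{s\in P:d(p,s)\le r_j\}$, and let $Q$ be a cell of a lower level that meets $Q_j(p)$. If $Q$ meets $D$, then $Q\subseteq Q_j(p)$ by construction. Otherwise $Q$ meets a cell $Q'$ of a lower level that meets $D$. By induction one of $Q$ and $Q'$ contains the other. Since $Q$ misses $D$, we get $Q\subseteq Q'\subseteq Q_j(p)$. This completes the induction.

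If $S$ meets $Q_j(p)$, then each of the $w_j(p)$ points with proxy $p$ is within $4r_j+2r_j$ of $S$. Hence $T_j(S)\le N_S(6r_j)$. Conversely, if a pivot $p$ has $d(p,S)\le r_j$, then $S$ meets its cell. Hence
\begin{equation}\label{eq:W}
T_j(S)\;\ge\;W_j(S):=\sum_{p\in V:\;d(p,S)\le r_j}w_j(p),
\end{equation}
and $\Ex[W_j(S)]=N_S(r_j)$ by Lemma~\ref{lem:proxy}.
\end{proof}

As an illustration, take $\beta=5$ and consider the tree cost $30\sum_jr_j(n-T_j(S))$. For every solution $S$, it is always at least the $k$-median cost of $S$, and its expectation is at most $37.5$ times that cost.

With outliers, a bound on the expectation is not enough, since the loss of one point can change the cost by a large factor. We use the fact that there are only $O(\log n)$ levels and that their random choices are independent.

\begin{lemma}\label{lem:lucky}
Fix a solution $S^*$, and let $J$ be the least level with $N_{S^*}(r_J)\ge m$.
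\begin{enumerate}
\item[(a)] With probability at least $2^{-L}(n+1)^{-2}$, we have $m-T_j(S^*)\le3u_{S^*}(r_j)$ for all $j\le J$.
\item[(b)] With probability at least $(n+1)^{-L-1}$, we have $T_j(S^*)\ge N_{S^*}(r_j)$ for all $j\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:W}, it suffices to prove both statements for the variables $W_j=W_j(S^*)$, which are independent. The variable $W_j$ takes values in $\{0,\dots,n\}$, and its mean $\mu_j=N_{S^*}(r_j)$ is an integer. Therefore $\mu_j\le\mu_j-1+(n+1)\Pr[W_j\ge\mu_j]$, that is,
\begin{equation}\label{eq:mean}
\Pr[W_j\ge\mu_j]\ge1/(n+1).
\end{equation}
This proves (b).

For (a), we use \eqref{eq:mean} at levels $J-1$ and $J$. Let $j\le J-2$ and $u=m-\mu_j>0$. Let $Z$ be the set of points $p$ with $r_j<d(p,S^*)\le5r_j$. Since $N_{S^*}(5r_j)\le N_{S^*}(r_{J-1})<m$, we have $|Z|\le u$. A point within $r_j$ of $S^*$ has its proxy within $5r_j$ of $S^*$, and so
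\[
W_j\ge\mu_j-\sum_{p\in Z}w_j(p).
\]
By Lemma~\ref{lem:proxy} and Markov's inequality, the sum is at most $2u$ with probability at least $1/2$. In that case $m-W_j\le3u$. Multiplying over the levels gives (a).
\end{proof}

\subsection{Tree-Cluster}

The counts $T_j$ must be controlled up to an additive error $O(u_{S^*}(r_j))$, which can be tiny compared to the counts themselves. So we cannot round them. The subroutine \prune instead rounds the gap between a partial solution and the best alternative to it. If the gaps at a level are small in total, so is the rounding error. If they are large, the alternatives already cover $m$ points at that level, and the higher levels no longer matter.

\begin{theorem}\label{thm:dp}
For $\beta\ge5$, \tc returns a solution of cost at most $54\beta\,\opt_{f,z}$ w.h.p.
\end{theorem}

\begin{proof}
Let $S^*$ be optimal and write $u_j=u_{S^*}(r_j)$. With probability at least $1-1/n$, the event of Lemma~\ref{lem:lucky}(a) occurs in some trial. Fix such a trial. Call a solution $S$ \emph{$\lambda$-good} if there is a level $\ell$ such that
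\[
T_\ell(S)\ge m\qquad\text{and}\qquad m-T_i(S)\le\lambda u_i\quad\text{for all }i<\ell .
\]
Then $S^*$ is $3$-good. We show by induction on $h$ that there is a $3(1+\eta)^h$-good solution $S$ such that $S\cap v\in\cA_v(|S\cap v|)$ for every maximal node $v$ of height at most $h$. For $h=0$ we take $S^*$.

Let $S$ be such a solution for $h$, and let $\ell$ be its level. Let $U$ be the set of nodes of height $h+1$. These nodes are disjoint, and their children are maximal nodes of height at most $h$. So for $v\in U$, the set $S_v=S\cap v$ belongs to $\cB^0_v:=\cB_v(|S_v|)$. For $i=0,\dots,L$ in turn, define the gap
\[
\gamma_{v,i}=\max_{A\in\cB^i_v}T^v_i(A)-T^v_i(S_v).
\]
Let $g_{v,i}$ be the least element of $G$ that is at least $\gamma_{v,i}$, and obtain $\cB_v^{i+1}$ from $\cB^i_v$ as in \prune with the value $g_{v,i}$. The set $S_v$ belongs to all of these families, so each gap is an integer in $[0,n]$. Hence $g_{v,i}\le(1+\eta)\gamma_{v,i}$, and
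\begin{equation}\label{eq:loss}
T^v_i(A)\ge T^v_i(S_v)-\eta\gamma_{v,i}\qquad\text{for all }A\in\cB_v^{i+1}.
\end{equation}

Let $j$ be the least level with $\sum_{v\in U}\gamma_{v,j}\ge m-T_j(S)$. Level $\ell$ has this property, so $j\le\ell$. For each $v\in U$, let $A_v$ be the set that \prune keeps for $j$ and $(g_{v,0},\dots,g_{v,j-1})$. Obtain $S'$ from $S$ by replacing each $S_v$ by $A_v$.

Consider a cell that is not contained in any node of $U$. Each node of $U$ is either contained in this cell or disjoint from it. Since $|A_v|=|S_v|$, the cell meets $S'$ exactly when it meets $S$. So for every $i$,
\[
T_i(S')-T_i(S)=\sum_{v\in U}\big(T^v_i(A_v)-T^v_i(S_v)\big).
\]
For $i=j$, this gives $T_j(S')=T_j(S)+\sum_v\gamma_{v,j}\ge m$. For $i<j$, inequality \eqref{eq:loss} and the choice of $j$ give
\[
m-T_i(S')\le m-T_i(S)+\eta\sum_{v\in U}\gamma_{v,i}\le(1+\eta)(m-T_i(S)).
\]
Thus $S'$ is $3(1+\eta)^{h+1}$-good, and the induction is complete.

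Since $3(1+\eta)^H<9$, a root table contains a $9$-good solution $S$. Let $\ell$ be its level. By Theorem~\ref{thm:tree}, $u_S(6r_i)\le9u_i$ for $i<\ell$, and $u_S(6r_i)=0$ for $i\ge\ell$. By Lemma~\ref{lem:profile}, the cost of $S$ is at most $54\beta\,\opt_{f,z}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
Part (a) follows from Theorem~\ref{thm:dp} and \eqref{eq:time}, with $\beta=5$ and with $\beta=\max(5,\lceil\log^\gamma n\rceil)$.

For (b), let $S^*$ minimize $\phi(d_{S^*})$. Take $\beta=5$ and run $(n+1)^{L+1}\lceil\ln n\rceil$ trials. The \emph{signature} of a set $A\subseteq v$ is $(|A|,T_0^v(A),\dots,T_L^v(A))$. It is determined by the signatures of the parts of $A$ in the two children of $v$. In place of \prune, keep one set for each signature. There are at most $(n+1)^{L+2}$ signatures, so the total time is $n^{O(\log n)}$.

W.h.p.\ the event of Lemma~\ref{lem:lucky}(b) occurs in some trial. In that trial, a root table contains a solution $S$ with the same signature as $S^*$. Then $N_S(6r_j)\ge T_j(S)\ge N_{S^*}(r_j)$ for all $j$. By Lemma~\ref{lem:profile} with $z=0$ and $\lambda=1$, the sorted vector $d_S/30$ is coordinatewise at most the sorted vector $d_{S^*}$. So it suffices to return the solution in the root tables that minimizes $\phi(d_S/30)$.
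\end{proof}

\subsection{Clustering the Summary}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
Run \rsmr with $\eps=\delta/3$. Its parameter $\beta$ satisfies $11\le\beta\le2^{O(1/\delta)}$. The first part of the theorem follows from Propositions~\ref{prop:rep} and~\ref{prop:resources} and Theorem~\ref{thm:exchange}.

For the second part, place each $x\in V$ at the end of a pendant edge of length $t(x)$ attached to $c(x)$. Points with the same pair $(c(x),t(x))$ share their location. With $P=C$, this is an instance as in Section~\ref{sec:single}. Its nonzero distances lie in $[1,5\Delta]$, and the summary describes it completely. The distance from $x$ to $s\in C$ is $\hat d(x,s)=t(x)+d(c(x),s)$. Since $t(x)\le2d(x,s)$ and $d(c(x),s)\le2d(x,s)$, we have
\[
d(x,s)\le\hat d(x,s)\le4d(x,s).
\]
As a function of the distance vector, $\cost_{f,z}$ is monotone, symmetric and homogeneous. So the algorithm of Theorem~\ref{thm:seq}(b), whose proof applies to such instances, finds a $30$-approximation on the new instance. For the original instance the ratio is at most $30\cdot4\cdot10\beta^2=2^{O(1/\delta)}$.

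It remains to run that algorithm in small memory. We store coinciding points by their multiplicity, so the tree takes $\tilde O(|C|)$ words. We run the trials one after another and store no tables. To find a subset of a node with a given signature, we try all pairs of signatures for its children and recurse. The recursion has depth at most $H$, uses $\tilde O(k)$ words, and takes time $n^{O(LH)}=n^{O(\log^3n)}$. We do this for each signature at the root and remember only the best solution.
\end{proof}

\section{Lower Bounds}

Both parts of Theorem~\ref{thm:lower} use the shortest-path metric of a collection of stars whose hubs are joined in pairs by long edges. The \emph{depth} of a point is its distance from its hub. In both constructions, all nonzero distances lie in $[1,n]$.

\subsection{Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $g=\lceil49\alpha\rceil$ and let $J$ be large. Choose $\lfloor2^{J/100}\rfloor$ subsets of $\{1,\dots,J\}$ uniformly at random. For two of them, the Chernoff bound gives $\Pr[|A'\setminus A|<J/8]\le e^{-J/32}$. So there is a family $\cF$ of this size with $|A'\setminus A|\ge J/8$ for all distinct $A,A'\in\cF$.

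Let $q_j=g^{2(J-j)}$ and $w=g^{2J}$. An \emph{$A$-star} has $w$ points. It has $q_j$ leaves of depth $g^j$ for each $j\in A$, and its other leaves have depth $1$. The instance consists of $k$ copies of the $A$-star for each $A\in\cF$, with hubs at distance $kw$ from each other. Thus $n=kw|\cF|$. Set $z=n-kw$, and for $A\in\cF$ define the monotone symmetric norm
\[
f_A(y)=\max_{j\notin A}\frac{\mathrm{Top}_{kq_j}(y)}{kq_jg^j}.
\]
Take the hubs of the $k$ $A$-stars as centers, and let $j\notin A$. The inliers of depth less than $g^j$ contribute at most $kq_jg^{j-1}$ to $\mathrm{Top}_{kq_j}$. The other inliers contribute at most $\sum_{i>j}kq_ig^i\le kq_jg^j/(g-1)$. Hence $\opt_{f_A,z}\le3/g$, and an $\alpha$-approximate solution $S$ has cost less than $1/16$.

An inlier at distance $kw$ or more would make the cost at least $1$. So $S$ has one center in each of $k$ distinct stars, and its inliers are the points of these stars. Suppose that at least $k/2$ of them are not $A$-stars. By averaging, there is a $j\notin A$ such that at least $k/16$ of them have leaves of depth $g^j$. Each such star has at least $q_j$ points at distance at least $g^j$ from $S$: these leaves, with the hub taking the place of a leaf that is a center. Then the cost is at least $1/16$, a contradiction.

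So an $\alpha$-universal set meets more than $k/2$ of the $A$-stars for every $A$, and it has more than $k|\cF|/2$ points. Since $n/k\le(2g^2)^J$, we have $|\cF|/2\ge(n/k)^{\Omega(1/\log\alpha)}$.
\end{proof}

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, the hypothesis implies that 1-in-3-SAT with $N$ variables and $O(N)$ clauses has no randomized algorithm with running time $2^{o(N)}$. Given such a formula, let $k=\lceil\sqrt N\rceil$ and $D=4^k$. Split the variables into $k$ groups and the clauses into $O(k)$ blocks, each of size at most $k$.

An \emph{item} is an assignment to one group. We give each item a vector with one coordinate per group and one per block. The group coordinates indicate the group of the item. A block coordinate is the number whose base-$4$ digits count the literals that the item makes true in the clauses of the block. The target is $1$ in each group coordinate and the base-$4$ number $11\cdots1$ in each block coordinate. The group coordinates force one item per group, and then no carries occur. So the formula is satisfiable exactly when $k$ items sum to the target.

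For each coordinate $a$ with target $t$, append the coordinate $D-a$ with target $kD-t$. Now each item has a vector $(a_1,\dots,a_J)\in\{0,\dots,D\}^J$ with $J=O(k)$. The formula is satisfiable exactly when some $k$ distinct items have sum at least the target $(t_1,\dots,t_J)$ in every coordinate.

Let $\rho_j=\lceil2\alpha\rceil^j$ and $W=k(J+1)D+3\rho_{J+1}$. For each item, build a star with leaves of depths $\rho_1,\dots,\rho_J$, in which exactly $W+jD+a_j$ points have depth at most $\rho_j$. Hubs are at distance $\rho_{J+1}$ from each other. Let $M_j=k(W+jD)+t_j$, and define the monotone symmetric function
\[
\phi(y)=\max_{1\le j\le J}\;(\text{the $M_j$-th smallest entry of }y)/\rho_j .
\]
If the formula is satisfiable, the hubs of the corresponding items give $\phi\le1$.

Conversely, suppose that $\phi(d_S/\alpha)\le1$, so that $N_S(\alpha\rho_j)\ge M_j$ for all $j$. At these radii a center covers only points of its own star. Any $k-1$ stars have fewer than $kW$ points, so $S$ has one center in each of $k$ distinct stars. Since $\alpha\rho_j<\rho_{j+1}$, a center covers at radius $\alpha\rho_j$ either only itself or only points of depth at most $\rho_j$. It therefore covers at most $W+jD+a_j$ points, and the $k$ items reach the target.

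Thus the assumed algorithm decides satisfiability. Since $n=2^{\Theta(\sqrt N)}$, a running time of $n^{o(\log n)}$ is $2^{o(N)}$.
\end{proof}

\section{Conclusion}

For metrics with polynomially bounded distances, $k\le n^{1-\Omega(1)}$ and large constant $\alpha$, the worst-case size of an $\alpha$-universal sample is $kn^{\Theta(1/\log\alpha)}$. Such a sample can be computed in a constant number of MapReduce rounds. The main question left open is whether the running time $n^{O(\log\log n)}$ in Theorem~\ref{thm:seq}(a) can be made polynomial. Our reduction to trees already takes randomized polynomial time, so it would suffice to speed up the dynamic program.

\end{document}
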